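# Variational Bayes Shrinkage in Linear Neural Networks of Arbitrary Depth and its Generalization Error

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear neural network with one hidden layer, the variational Bayes (VB) estimator is known to behave asymptotically as a positive-part James-Stein estimator, and its exact form has also been found. These solutions are confined to products of two matrices. In this paper, we derive the asymptotic global VB solution for every depth, all layer widths, and every true rank. When the hidden layers have a common width not exceeding the input and output dimensions, the solution is an explicit singular value shrinkage rule. The James-Stein rule is the only continuous member of the resulting family. For arbitrary widths, we prove that a network with two or more hidden layers shrinks at least as strongly as empirical VB matrix factorization, and that this bound is attained. We then obtain the generalization and training coefficients. With two or more hidden layers, the generalization error caused by the redundant components is exponentially small in the smaller of the input and output dimensions, whereas with one hidden layer it can grow quadratically.

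## 1 Introduction

Layered models are unidentifiable, and their singularities make the generalization error depend on the learning method even at the leading order [Watanabe, 2001]. Linear neural networks (LNNs) allow this dependence to be calculated. For one hidden layer, the maximum likelihood estimation was analyzed in [Fukumizu, 1999] and the Bayes estimation in [Aoyagi and Watanabe, 2005]. The Bayes result has since been extended to every depth [Aoyagi, 2024; Lehalleur and Rimányi, 2024].

The variational Bayes (VB) approach [Hinton and van Camp, 1993; Attias, 1999] was solved for one hidden layer in [Nakajima and Watanabe, 2007]. The main theorem there states that the VB estimator asymptotically applies the positive-part James-Stein (JS) rule to each singular value, with the larger of the input and output dimensions as the degree of shrinkage. Finite-sample bounds followed [Nakajima and Sugiyama, 2011], and then the exact global solution for whitened inputs, assuming only that the two matrices are independent [Nakajima *et al.*, 2013]. The empirical VB approach, in which the prior variances are also learned, was solved and shown to recover the true rank under suitable conditions [Nakajima *et al.*, 2013; 2015]. Recent work treats one wide hidden layer with a tempered likelihood [Zhang and Randrianarisoa, 2026].

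For deeper networks, there are results on the expressiveness of factorized posteriors [Farquhar *et al.*, 2020], on their collapse at infinite width [Coker *et al.*, 2022], and on point estimation with weight decay [Ziyin *et al.*, 2022]. To our knowledge, the VB estimator and its generalization coefficient have not been determined. The difficulty is that the posterior variances of an inner layer connect every component to every other one, so that the free energy is no longer a sum over components.

In this paper, we write the free energy as a sum over paths and identify the paths that survive in the large sample limit. Our main results are the following.

1. The asymptotic VB solution is obtained for every depth, all widths, and every true rank (Theorem 1).

   It is a penalized singular value estimator whose penalty is the value of an explicit convex program.

2. The solution has a closed form for a class of networks that includes those of constant hidden width $H\le\min(M,N)$, where $M$ and $N$ are the input and output dimensions (Theorem 2).

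   With $D\ge3$ weight matrices, a normalized singular value $g$ is set to zero below an explicit threshold. Above it, $g$ is replaced by $t/g$, where
   $$g^2=t\,(1+M/t)(1+N/t)(1+H/t)^{D-3}.$$

3. Every network with $D\ge3$ shrinks at least as strongly as the empirical VB estimator for two matrices (Theorem 3).

   For whitened inputs, this holds at every sample size.

4. The generalization and training coefficients are obtained for all these networks (Theorems 5–7).

   For $D\ge3$, the generalization coefficient is exponentially close to that of a learner who knows the true rank.

Sections 2–4 describe the model, the learning methods, and the true distribution. Section 5 gives the VB solution, and Section 6 its generalization properties. Numerical values, discussion, and conclusions occupy Sections 7–9. The longer proofs are in the appendices.

## 2 Deep Linear Neural Networks

An LNN of depth $D\ge2$ with widths $d_0=M,d_1,\dots,d_D=N$ is the model
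$$p(y|x,W_1,\dots,W_D)=\mathcal N_N(y;Wx,I_N),\qquad W=W_D\cdots W_1,\tag{1}$$
where the $k$-th layer $W_k$ is a $d_k\times d_{k-1}$ matrix. The three-layer network of [Nakajima and Watanabe, 2007] is the case $D=2$. We put
$$H=\min_{0\le k\le D}d_k,\qquad L=\max(M,N),\qquad l=\min(M,N),\qquad P=\sum_{k=1}^D d_{k-1}d_k .$$
Under the prior $\phi$, all the weights are independent, and those of $W_k$ are subject to $\mathcal N(0,c_k^2)$ with $0<c_k<\infty$. The widths and the $c_k$ are fixed as the sample size $n$ grows.

We write $\|\cdot\|$ for the Frobenius norm and $\langle\cdot\rangle$ for expectation. The letter $C$ denotes constants independent of $n$ and of the samples.

## 3 Learning Methods

### 3.1 Variational Bayes Approach

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent samples from $q(x)q(y|x)$. The generalized free energy of a trial distribution $r$ is
$$\bar F(r)=\mathrm{KL}(r\|\phi)-\Big\langle\sum_{i=1}^n\log p(y_i|x_i,W_1,\dots,W_D)\Big\rangle_r .\tag{2}$$
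Fix any partition of the weights into blocks, each contained in one layer. A VB posterior $\hat r$ is a global minimizer of Eq.(2) among the distributions under which the blocks are independent. This covers layerwise, componentwise, and entrywise independence, and our results are the same for all partitions.

The second term of Eq.(2) depends only on the first two moments of the blocks. For given moments, the normal distribution uniquely minimizes the first term, which is coercive in the means and covariances. Hence $\hat r$ exists and is normal. If it is not unique, we make any measurable choice depending on the sufficient statistics.

The VB estimator is $\hat W=\langle W\rangle_{\hat r}$, and the predictive distribution is $\tilde p(y|x)=\langle p(y|x,W_1,\dots,W_D)\rangle_{\hat r}$. Define
$$F_n=\bar F(\hat r)+\sum_i\log q(y_i|x_i),\qquad G_n=\Big\langle\log\frac{q(y|x)}{\tilde p(y|x)}\Big\rangle_{q(x)q(y|x)},\qquad T_n=\frac1n\sum_i\log\frac{q(y_i|x_i)}{\tilde p(y_i|x_i)}.$$
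Their averages over the samples are the normalized free energy $\tilde F(n)$, the generalization error $\tilde G(n)$, and the training error $\tilde T(n)$.

### 3.2 A Family of Shrinkage Estimators

For a list $p=(p_1,\dots,p_b)$ of positive numbers, let
$$f_p(t)=t^{1-b}\prod_{j=1}^b(t+p_j),\qquad \ell_p(t)=\sum_{j=1}^bp_j\log\Big(1+\frac t{p_j}\Big)-t .\tag{3}$$
The function $\ell_p$ is strictly concave and tends to $-\infty$, with $\ell_p(0)=0$ and $\ell_p'(0)=b-1$. Let $t_p$ be its largest zero, which is positive exactly when $b\ge2$. Since $(\log f_p)'=-\ell_p'/t$, the function $f_p$ increases strictly on $[t_p,\infty)$. Define the threshold $\theta_p=f_p(t_p)^{1/2}$ and the rule
$$S_p(g)=\begin{cases}0&(0\le g<\theta_p),\\ t/g,\ \text{ where } f_p(t)=g^2,\ t\ge t_p&(g\ge\theta_p).\end{cases}\tag{4}$$

For $b=1$, this is the positive-part JS type rule $(g-p_1/g)_+$. For $b\ge2$, it jumps at the threshold. We always have $f_p(t)\ge t+\sum_jp_j$, and $S_p(g)=g-\sum_jp_j/g+O(g^{-3})$ as $g\to\infty$.

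The rule comes from a penalty. For $z\ge0$ and $\rho\in[0,1)^b$, put
$$j_p(z,\rho)=z\Big(1-\prod_j\rho_j\Big)-\sum_jp_j\log(1-\rho_j),\qquad \omega_p(\xi)=\min_{z\prod_j\rho_j=\xi^2}j_p(z,\rho).\tag{5}$$

**Lemma 1** *The number $S_p(g)$ is the largest minimizer of $(\xi-g)^2+\omega_p(\xi)$ over $\xi\ge0$, and the only one when $g\ne\theta_p$.*

(Proof) We minimize jointly over $(z,\rho)$. For fixed $\rho$, the optimum is $z=g^2\prod\rho_j$, which gives $\xi=g\prod\rho_j$ and the value
$$g^2-g^2\prod_j\rho_j-\sum_jp_j\log(1-\rho_j).$$
This attains its minimum either at $\rho=0$, with value $g^2$, or at an interior stationary point. With $t=g^2\prod\rho_j>0$, stationarity means $\rho_j=t/(t+p_j)$ and $f_p(t)=g^2$. There $\xi=t/g$, and the value is $g^2+\ell_p(t)$. Finally, $\ell_p$ is positive on $(0,t_p)$ and negative on $(t_p,\infty)$. (Q.E.D.)

## 4 Singularities and *Delicate* Situations

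Assume that $\langle xx^t\rangle_{q(x)}=I_M$ and that $x$ has finite moments of all orders. The true output is $y=W^*x+\varepsilon$, with independent noise $\varepsilon\sim\mathcal N_N(0,I_N)$. In suitable orthonormal coordinates, let
$$W^*=\begin{pmatrix}\mathrm{diag}(\sigma^*)&0\\0&n^{-1/2}\Lambda\end{pmatrix},\qquad \sigma^*_1\ge\dots\ge\sigma^*_{H^*}>0,\qquad H^*\le H.\tag{6}$$
We put $H'=H-H^*$, and $\Lambda$ is a fixed matrix of rank at most $H'$. The case $\Lambda=0$ is the ordinary situation with true rank $H^*$. A nonzero $\Lambda$ gives the *delicate* situations of [Watanabe and Amari, 2003], where some true components are as small as the estimation noise.

Let
$$Q=\frac1n\sum_ix_ix_i^t,\qquad R=\frac1n\sum_iy_ix_i^t,\qquad Z=RQ^{-1}=\sum_{h=1}^l\gamma_hu_hv_h^t .$$
The last expression is a singular value decomposition with $\gamma_1\ge\gamma_2\ge\cdots$. We use the pseudoinverse if $Q$ is singular. With $\chi^2=n\|(Z-W^*)Q^{1/2}\|^2$, completing the square gives
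$$2F_n=\min_r\mathcal F(r)-\chi^2,\qquad \mathcal F(r)=2\,\mathrm{KL}(r\|\phi)+n\big\langle\|(W-Z)Q^{1/2}\|^2\big\rangle_r.\tag{7}$$

## 5 Theoretical Analysis

### 5.1 Path Form of the Variational Problem

For a matrix $\bar W$ of rank at most $H$, define
$$\Omega_n(\bar W)=\inf_r\Big\{2\,\mathrm{KL}(r\|\phi)+n\langle\|W-\bar W\|^2\rangle_r\Big\},\tag{8}$$
where $r$ has independent layers and $\langle W\rangle_r=\bar W$.

We compute $\Omega_n$ on a graph. Its vertices are the units $(k,i)$, with level $0\le k\le D$ and $1\le i\le d_k$. Layer $k$ has two kinds of edges:

- a *variance edge*, carrying a positive value, from every $(k-1,j)$ to every $(k,i)$;
- an additional *mean edge*, carrying a value $m_{kh}\ge0$, from $(k-1,h)$ to $(k,h)$ for every $h\le H$.

We denote the value of an edge $e$ by $w_e$, and put $c_e=c_k$ in layer $k$. A path $\pi$ runs from level $0$ to level $D$, and $w(\pi)$ is the product of its values. The path made of the mean edges with index $h$ is called the $h$-th *chain*. All other paths are called *noisy*. Let
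$$\Phi_n(w)=\sum_e\frac{w_e}{c_e^2}-\sum_{e\ \mathrm{variance}}\Big(1+\log\frac{w_e}{c_e^2}\Big)+n\sum_{\pi\ \mathrm{noisy}}w(\pi).\tag{9}$$

**Lemma 2** *If $\bar W$ has singular values $\sigma_1,\dots,\sigma_H$, then*
$$\Omega_n(\bar W)=\min\Big\{\Phi_n(w):\ \prod_km_{kh}=\sigma_h^2\ \ (h\le H)\Big\}.\tag{10}$$
*The infimum in Eq.(8) is attained by a distribution with independent normal weights and $n\langle\|W-\bar W\|^2\rangle\le P$.*

(See Appendix A for the proof.) We also write $\Omega_n(\sigma)$ for this symmetric function of the singular values.

### 5.2 Large Sample Limit

Call a unit $(k,i)$ *necessary* if $i\le H^*$, and *redundant* otherwise. Let
$$\bar d_k=d_k-H^*,\qquad \kappa=\min_{1\le k\le D}\bar d_{k-1}\bar d_k,\qquad \mathcal K=\{k:\bar d_{k-1}\bar d_k=\kappa\},\qquad \tau_k=\frac{|\mathcal K\cap[1,k]|}{|\mathcal K|}.$$
Thus $\tau_0=0$ and $\tau_D=1$.

We give each edge an exponent $a(e)\ge0$. On the first $H^*$ chains, $a(e)=0$. For any other edge of layer $k$, the exponent is as follows.

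| | to a necessary unit | to a redundant unit |
|---|---|---|
| from a necessary unit | $1$ | $\tau_k$ |
| from a redundant unit | $1-\tau_{k-1}$ | $\tau_k-\tau_{k-1}$ |

In $a(\pi)=\sum_{e\in\pi}a(e)$, the intermediate $\tau_k$ cancel. What remains is the number of edges of $\pi$ that lie off the first $H^*$ chains and enter a necessary unit or an output unit. The last edge off those chains is always counted, so $a(\pi)$ is a positive integer for every noisy path. The exponents of the variance edges add up to
$$2\tilde\lambda':=DH^{*2}+H^*\sum_{k=0}^D\bar d_k+\kappa .\tag{11}$$

For $\sigma\in(0,\infty)^{H^*}$ and $\xi\in[0,\infty)^{H'}$, define
$$\Phi_\infty(w)=\sum_{a(e)=0}\frac{w_e}{c_e^2}-\sum_{e\ \mathrm{variance}}\Big(1+\log\frac{w_e}{c_e^2}\Big)+\sum_{\pi\ \mathrm{noisy},\ a(\pi)=1}w(\pi),\tag{12}$$
$$\Psi(\sigma,\xi)=\inf\Big\{\Phi_\infty(w):\ \prod_km_{kh}=\sigma_h^2\ (h\le H^*),\ \ \prod_km_{k,H^*+h}=\xi_h^2\ (h\le H')\Big\}.\tag{13}$$
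After deleting the chains with $\xi_h=0$, Eq.(13) is a convex problem in $\log w$ with linear constraints, that is, a geometric program [Duffin *et al.*, 1967].

**Lemma 3** *Let $\Psi_n(\sigma,\xi)=\Omega_n(\sigma,n^{-1/2}\xi)-2\tilde\lambda'\log n$. For each $s>0$, it is bounded below uniformly in $n$, in $\xi$, and in $\sigma\in[s,\infty)^{H^*}$. The function $\Psi$ is finite and continuous, and $\Psi_n$ decreases to $\Psi$ locally uniformly.*

(See Appendix B for the proof.)

### 5.3 Variational Bayes Solution

**Theorem 1** *Let the depth and the widths be arbitrary. Put $g_h=\sqrt n\,\gamma_{H^*+h}$, and let $\hat\xi$ be any minimizer of*
$$\sum_{h=1}^{H'}(\xi_h-g_h)^2+\Psi(\sigma^*,\xi),\qquad \xi\in[0,\infty)^{H'}.\tag{14}$$
*Then*
$$\hat W=\sum_{h=1}^{H^*}\gamma_hu_hv_h^t+\frac1{\sqrt n}\sum_{h=1}^{H'}\hat\xi_h\,u_{H^*+h}v_{H^*+h}^t+o_p(n^{-1/2}).\tag{15}$$

(See Appendix C for the proof.)

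When all the inner layers belong to $\mathcal K$, the components separate, and the solution no longer depends on $\sigma^*$ or on the prior variances.

**Theorem 2** *Suppose that every $k$ with $2\le k\le D-1$ belongs to $\mathcal K$. Choose $k^*\in\mathcal K$, and let $p$ be the list $(d_0,\dots,d_D)$ with the entries $d_{k^*-1}$ and $d_{k^*}$ removed. Then $\Psi(\sigma,\xi)=\Psi(\sigma,0)+\sum_h\omega_p(\xi_h)$, and*
$$\hat W=\frac1{\sqrt n}\sum_{h=1}^HS_p(\sqrt n\,\gamma_h)\,u_hv_h^t+o_p(n^{-1/2}).\tag{16}$$
*In particular, Eq.(16) holds for every true rank in the following cases:*

1. *$D=2$, with $p=(L)$;*
2. *$D=3$, $d_1\le N$ and $d_2\le M$, with $p=(M,N)$;*
3. *$D\ge3$ and $d_1=\dots=d_{D-1}=H\le l$, with $p=(M,H,\dots,H,N)$, where the middle entry is repeated $D-3$ times.*

(See Appendix D for the proof.) Case 1 is the JS rule of [Nakajima and Watanabe, 2007]. Case 2 is extremal among all deeper networks, as the next theorem shows.

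**Theorem 3** *Let $D\ge3$, with arbitrary widths and prior variances. Every minimizer of Eq.(14) satisfies, for each $h$,*
$$\hat\xi_h=0\qquad\text{or}\qquad \frac{27MN}{8g_h^3}\le\hat\xi_h\le S_{(M,N)}(g_h).\tag{17}$$
*If $Q=I_M$, then for every $n$ we have $\hat W=\sum_{h\le H}\hat\gamma_hu_hv_h^t$ for a suitable singular value decomposition of $Z$, and Eq.(17) holds with $(\sqrt n\hat\gamma_h,\sqrt n\gamma_h)$ in place of $(\hat\xi_h,g_h)$.*

(See Appendix D for the proof.) The lower bound shows that a component cannot leave zero continuously. Thus no choice of widths gives the JS rule when $D\ge3$.

The following lemma allows us to pass from the estimator to the averaged errors of the predictive distribution.

**Lemma 4** *We have*
$$2nG_n=n\|\hat W-W^*\|^2+o_p(1),\qquad 2nT_n=n\|(\hat W-Z)Q^{1/2}\|^2-\chi^2+o_p(1).$$
*The sequences $nG_n$, $nT_n$, and $F_n-\tilde\lambda'\log n$ are uniformly integrable.*

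(See Appendix E for the proof.)

## 6 Generalization Properties

Let $\Gamma$ be the $(N-H^*)\times(M-H^*)$ random matrix obtained by adding independent standard normal variables to the entries of $\Lambda$. In this section, $g_1\ge g_2\ge\cdots$ are its singular values. Write $\Psi(\sigma^*,X)$ for $\Psi$ evaluated at the singular values of $X$, and let
$$\mathcal S(\Gamma)=\mathop{\rm argmin}_{\mathrm{rank}X\le H'}\big\{\|X-\Gamma\|^2+\Psi(\sigma^*,X)\big\},\tag{18}$$
with minimum value $\mathcal V(\Gamma)$.

The function $\mathcal V(\Gamma)-\|\Gamma\|^2$ is finite and concave, and each minimizer $X$ gives a supergradient $-2X$. Hence the minimizer is unique for almost every $\Gamma$. By von Neumann's trace inequality and the symmetry of $\Psi$ in $\xi$, it has the singular vectors of $\Gamma$, and its singular values minimize Eq.(14).

### 6.1 Free Energy

The proof of Theorem 1 also gives the free energy, including its constant term.

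**Theorem 4** *With $\tilde\lambda'$ as in Eq.(11),*
$$2\tilde F(n)=2\tilde\lambda'\log n+\langle\mathcal V(\Gamma)\rangle-MN+o(1).$$

(Proof) Combine Eq.(7), Eq.(25) of Appendix C, and Lemma 4. The variable $\chi^2$ converges to a chi-square variable with $MN$ degrees of freedom. (Q.E.D.)

### 6.2 Generalization Error

Let $K^*=H^*(M+N-H^*)$ be the dimension of the set of maps of rank $H^*$.

**Theorem 5** *For every depth and all widths, $\tilde G(n)=\tilde\lambda n^{-1}+o(n^{-1})$, where*
$$2\tilde\lambda=K^*+\langle\|\mathcal S(\Gamma)-\Lambda\|^2\rangle .\tag{19}$$
*Under the condition of Theorem 2 with $\Lambda=0$, this is*
$$2\tilde\lambda=K^*+\Big\langle\sum_{h=1}^{H'}S_p(g_h)^2\Big\rangle.\tag{20}$$

(Proof) By Eq.(25), $\sqrt n(\hat W-W^*)$ converges in law to a matrix whose lower right block is $\mathcal S(\Gamma)-\Lambda$. Its other $K^*$ entries are standard normal. Now apply Lemma 4. (Q.E.D.)

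**Theorem 6** *Let $\Lambda=0$.*

1. *For every $D\ge3$, all widths, and all prior variances,*
$$0\le2\tilde\lambda-K^*\le25\,H'\,l\,e^{-l/140}.\tag{21}$$
2. *For constant hidden width $H\le l$ and $H^*<H$, the coefficient $2\tilde\lambda$ is strictly decreasing in $D\ge2$, and tends to $K^*$ as $D\to\infty$.*

(Proof) Take $p=(M,N)$. The inequality $\log(1+s)\ge2s/(2+s)$ gives $\ell_p(2\sqrt{MN})\ge0$, so $t_p\ge2\sqrt{MN}$. The function $f_p(t)=t+M+N+MN/t$ increases for $t\ge\sqrt{MN}$. Hence, with $\beta=\sqrt M+\sqrt N$,
$$\theta_p^2\ge\beta^2+\tfrac12\sqrt{MN}.$$
Using $\sqrt{MN}\le\beta^2/4$ and $\beta\le2\sqrt L$, we obtain $\theta_p-\beta\ge s_0:=0.12\sqrt l$.

The largest singular value of a standard normal matrix of size at most $N\times M$ satisfies
$$\Pr(g_1\ge\beta+s)\le e^{-s^2/2}\qquad(s\ge0)\tag{22}$$
[Davidson and Szarek, 2001]. Put $U=g_1-\beta$. For $g\ge\theta_p$, we have $S_p(g)\le g-L/g\le2(g-\sqrt L)$. Theorem 3 therefore gives $\hat\xi_h\le2(\sqrt l+U)1_{\{U\ge s_0\}}$ for every $h$. Integrating Eq.(22),
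$$\langle\hat\xi_h^2\rangle\le8(l+s_0^2+2)e^{-s_0^2/2}\le25\,l\,e^{-l/140}.$$
This proves the first statement.

For the second, increasing $D$ by one adds an entry to $p$. This strictly raises $\ell_p$ and $f_p$ on $(0,\infty)$. Hence it raises $t_p$ and $\theta_p$, and strictly lowers $S_p$ wherever $S_p$ was positive. Moreover, $S_p(g)\le g$ and $\theta_p^2\ge\sum_jp_j\to\infty$. The claim follows from Eq.(20) and dominated convergence. (Q.E.D.)

### 6.3 Training Error

**Theorem 7** *For every depth and all widths, $\tilde T(n)=\tilde\nu n^{-1}+o(n^{-1})$, where*
$$2\tilde\nu=\langle\|\mathcal S(\Gamma)-\Gamma\|^2\rangle-MN .$$
*Under the condition of Theorem 2 with $\Lambda=0$, this is*
$$2\tilde\nu=-K^*-\Big\langle\sum_{h=1}^{H'}S_p(g_h)\big(2g_h-S_p(g_h)\big)\Big\rangle.$$

(Proof) By Eq.(25), $\sqrt n(\hat W-Z)$ converges in law to $0\oplus(\mathcal S(\Gamma)-\Gamma)$. Apply Lemma 4. For the second formula, use $\langle\|\Gamma\|^2\rangle=MN-K^*$. (Q.E.D.)

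## 7 Theoretical Values

The table shows the rounded values given by Eq.(3) for $M=50$, $N=30$, and constant hidden width $H=20$.

| Depth $D$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Degree of shrinkage $\sum_jp_j$ for large $g$ | 50 | 80 | 100 | 120 |
| Squared threshold $\theta_p^2$ | 50 | 193 | 299 | 408 |

The squared singular values of pure noise extend to about $(\sqrt{50}+\sqrt{30})^2\approx157$. The threshold lies inside this range for $D=2$ and outside it for every $D\ge3$.

This explains the contrast in generalization error. When $H^*=0$ and $M,N,H$ grow proportionally, the coefficient for $D=2$ is of order $l^2$ [Nakajima and Watanabe, 2007, Theorem 4]. For $D\ge3$, it tends to zero by Eq.(21).

## 8 Discussion

### 8.1 Relation to Empirical VB Approach

Above its threshold, the rule for $p=(M,N)$ is
$$S_{(M,N)}(g)=\frac{g^2-M-N+\sqrt{(g^2-M-N)^2-4MN}}{2g}.$$
This function, with the same threshold, is the empirical VB solution for two matrices with known noise variance [Nakajima *et al.*, 2013; 2015]. The observation that its threshold exceeds the edge of the noise spectrum is also due to those authors.

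Theorem 2 shows that the same rule arises with a fixed prior and one more layer. In Appendix D, the layer $k^*$ supplies a free scale $z$ for each component, which is the role of the learned prior variance in the empirical VB approach.

### 8.2 Cost of Depth

Theorem 6 concerns $\Lambda=0$, and does not imply that a deeper network dominates a shallower one. At constant width $H\le l$, Eq.(19) tends to $K^*+\|\Lambda\|^2$ as $D\to\infty$, because the *delicate* components are discarded together with the noise.

### 8.3 Scope of the Results

Our results concern global minimizers, which an iterative algorithm need not find. Outside the class of Theorem 2, the solution is given by Eqs.(13) and (14) and bounded by Theorem 3, but we have no closed form. Our remainder is $o_p(n^{-1/2})$, which suffices for all the coefficients. For $D=2$, the earlier works give a finer remainder.

## 9 Conclusions and Future Work

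We have determined the asymptotic VB solution of LNNs of arbitrary depth and widths, together with its generalization and training errors. The JS rule is particular to one hidden layer. With more layers, the solution is discontinuous and removes the redundant components with high probability. Correlated inputs and nonlinear activation functions remain to be treated.

## A Proof of Lemma 2

Let $A_0=I$ and $A_k=\langle W_kA_{k-1}W_k^t\rangle$, so that $\langle\|W\|^2\rangle=\mathrm{tr}A_D$. If $A_1,\dots,A_{D-1}$ are diagonal, the recursion for the diagonal entries gives
$$\langle\|W\|^2\rangle=\sum_{i_0,\dots,i_D}\prod_k\big\langle W_k(i_k,i_{k-1})^2\big\rangle.\tag{23}$$
For a normal layer with covariance $\Sigma_k$, twice the divergence from the prior is
$$\langle\|W_k\|^2\rangle/c_k^2-\log\det(\Sigma_k/c_k^2)-d_{k-1}d_k.$$

**Upper bound.** The minimum in Eq.(10) is attained by coercivity. At a minimizer, take independent normal weights whose variances are the values of the variance edges. Give $W_k(h,h)$ the mean $\sqrt{m_{kh}}$, and all other weights the mean zero. The $A_k$ are then diagonal, so the objective of Eq.(8) equals $\Phi_n(w)$, and $\langle W\rangle=\mathrm{diag}(\sigma)$.

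Apart from the logarithms, the variances in one row of $W_1$ enter $\Phi_n$ only through their sum. They are therefore equal at the minimizer, and the same holds in each column of $W_D$. Hence rotating the input and the output to produce $\bar W$ preserves the independence of the weights.

Finally, multiply all the variances by $s$. Stationarity at $s=1$ gives $n\sum_{\rm noisy}w(\pi)\le P$.

**Lower bound.** We may assume that $\bar W$ is diagonal, with its first $b$ diagonal entries positive and the others zero. We may also assume that the layers are normal, $W_k=M_k+\Xi_k$, where $\Xi_k$ is centered and has a positive definite covariance. We modify $r$ in three steps, without increasing the objective or changing $\bar W$.

*Step 1: block form of the means.* For $I\subset\{1,\dots,D\}$, let $W^I$ be the product with the factor $\Xi_k$ for $k\in I$ and $M_k$ otherwise. These products are uncorrelated, so
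$$\langle\|W-\bar W\|^2\rangle=\sum_{I\ne\emptyset}\langle\|W^I\|^2\rangle.$$
Set to zero the columns of $M_1$ and the rows of $M_D$ with index greater than $b$. This increases neither these terms nor the divergence.

At a hidden level $k$, the map $M_D\cdots M_{k+1}$ now has rank $b$. The first $b$ columns of $M_k\cdots M_1$, followed by a basis of the kernel of this map, form an invertible matrix $V_k$. Put $V_0=I$, $V_D=I$, and $W'_k=V_k^{-1}W_kV_{k-1}$. The mean $M'_k$ is the direct sum of a diagonal $b\times b$ matrix and another block.

*Step 2: symmetrization.* Keep the $M'_k$ fixed. The objective is a function $J$ of the positive definite matrices $U_k=V_k^tV_k$ for $0<k<D$, and $\Sigma'_k=\mathrm{Cov}(\mathrm{vec}\,W'_k)$. Indeed, $W=W'_D\cdots W'_1$, and
$$\|W_k\|^2=\mathrm{tr}(U_kW'_kU_{k-1}^{-1}W_k'^t),$$
$$\log\det\Sigma_k=\log\det\Sigma'_k+d_{k-1}\log\det U_k-d_k\log\det U_{k-1}.$$
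Every tuple $(U_k,\Sigma'_k)$ is realized by a feasible distribution, on taking $V_k=U_k^{1/2}$.

The second moment of a multilinear function of independent centered vectors with covariances $X_i$ has the form $\mathrm{tr}(B\bigotimes_iX_i)$ with $B\succeq0$. This applies to each $\langle\|W^I\|^2\rangle$. It also applies to the mean and noise parts of $\langle\|W_k\|^2\rangle=\langle(\alpha^tW'_k\beta)^2\rangle$, where $\alpha$ and $\beta$ are independent centered vectors with covariances $U_k$ and $U_{k-1}^{-1}$. Thus $J$ is a sum of such traces, multiples of log-determinants, and a constant.

We now use a symmetrization device from covariance estimation [Wiesel, 2012; Soloveychik and Wiesel, 2013]. The geometric mean
$$X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}$$
is symmetric in $X$ and $Y$, and commutes with congruence, inversion, and Kronecker products. It satisfies $\det(X\#Y)=(\det X\det Y)^{1/2}$ and $X\#Y\preceq(X+Y)/2$ [Bhatia, 2007, Chapter 4]. Hence the value of $J$ at the componentwise geometric mean of two tuples is at most the average of its two values.

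For $h\le b$, reverse the sign of the $h$-th coordinate at all levels simultaneously. This fixes the $M'_k$, acts on the tuple by congruence, and preserves $J$. Replace the tuple by its geometric mean with its image, successively for $h=1,\dots,b$. The reversals commute, so the final tuple is invariant under all of them.

With $V_k=U_k^{1/2}$, the laws of the $W_k$ are also invariant. Consequently, each $M_k$ and each $A_k$ is the direct sum of a diagonal $b\times b$ matrix and another block.

*Step 3: diagonalization.* At each hidden level, rotate the coordinates beyond the $b$-th so that $A_k$ becomes diagonal. This preserves the objective. Give the variance edges the marginal variances of the weights. Put $m_{kh}=M_k(h,h)^2$ for $h\le b$, and $m_{kh}=0$ otherwise. These values satisfy the constraint in Eq.(10).

Apply Eq.(23) to the variance term and Hadamard's inequality to $\det\Sigma_k$, and drop the remaining squared means. The objective is then seen to be at least $\Phi_n(w)$. (Q.E.D.)

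## B Proof of Lemma 3

**Lower bound.** We assign masses $\psi_\pi$ to noisy paths as follows.

1. For each variance edge between necessary units, extend it in both directions along chains, and give the path mass one.
2. For each redundant unit and each $h\le H^*$, take the path that follows the $h$-th chain except for a detour through that unit, and give it mass one.
3. Spread a total mass $\kappa$ uniformly over the paths consisting of variance edges between redundant units.

The total mass is $2\tilde\lambda'$. The mass $\mu_e$ passing through a variance edge is at most one, since in the third group it equals $\kappa/(\bar d_{k-1}\bar d_k)$. No mass passes through a mean edge with $h>H^*$.

For $\psi\ge0$ and $y>0$, we have $y\ge\psi\log y-C_\psi$. Apply this to $y=nw(\pi)$ with $\psi=\psi_\pi$, and to $y=w_e/c_e^2$ with $\psi=1-\mu_e$ for each variance edge. The logarithms of the variances cancel, leaving
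$$\Phi_n(w)\ge2\tilde\lambda'\log n+\sum_k\sum_{h\le H^*}\Big(\frac{m_{kh}}{c_k^2}+\mu_{kh}\log m_{kh}\Big)-C,$$
where $\mu_{kh}$ is the mass through the corresponding mean edge. With $\bar\mu=\max\mu_{kh}$, the double sum equals
$$\bar\mu\sum_{h\le H^*}\log\sigma_h^2+\sum_k\sum_{h\le H^*}\Big(\frac{m_{kh}}{c_k^2}-(\bar\mu-\mu_{kh})\log m_{kh}\Big).$$
This is bounded below when all $\sigma_h\ge s$.

**Convergence.** Substitute $n^{-a(e)}w_e$ for $w_e$. The constraints become those of Eq.(13), because a chain with $h>H^*$ has exponent one. The function $\Phi_n-2\tilde\lambda'\log n$ becomes $\Phi_\infty$ plus nonnegative terms multiplied by negative powers of $n$. Exchanging the infima over $n$ and $w$ shows that $\Psi_n\downarrow\Psi$.

**Continuity.** The following argument applies to both $\Psi_n$ and $\Psi$. Requiring $m_{kh}>0$ for $k\ge2$ does not change the infimum. Eliminating $m_{1h}$ then expresses the function as an infimum of continuous functions, so it is upper semicontinuous.

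On each face where a given set of the $\xi_h$ vanish, the function is finite and convex in the logarithms of the other coordinates, hence continuous. It is also nondecreasing in each coordinate, since lowering a mean edge does not increase the objective. Comparing a nearby point with its projection to the face gives lower semicontinuity. Dini's theorem now gives locally uniform convergence. (Q.E.D.)

## C Proof of Theorem 1

Let $W_0=\mathrm{diag}(\sigma^*)\oplus0$, and put
$$E_n=\sqrt n(Z-W_0),\qquad X_n=\sqrt n(\hat W-W_0),\qquad\delta=\|Q-I\|.$$
We partition matrices into blocks as in Eq.(6). By the central limit theorem, $(Q,E_n)$ converges in law to $(I,E)$, where $E-(0\oplus\Lambda)$ has independent standard normal entries. We identify $E_{22}$ with $\Gamma$.

*Step 1: reduction to $\Omega_n$.* Suppose that $\delta\le1/2$, and define
$$\mathcal L_n(\bar W)=n\|(\bar W-Z)Q^{1/2}\|^2+\Omega_n(\bar W).$$
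Multiply all the covariances of $\hat r$ by $s$. The variance part of $\mathcal F$ becomes a polynomial in $s$ with nonnegative coefficients and no constant term. The divergence part becomes an increasing affine function minus $P\log s$. Stationarity at $s=1$ gives $n\langle\|(W-\hat W)Q^{1/2}\|^2\rangle_{\hat r}\le P$, and hence $n\langle\|W-\hat W\|^2\rangle_{\hat r}\le2P$.

The distributions in Lemma 2 are admissible for every partition. Using them as competitors, we obtain
$$\mathcal L_n(\hat W)-2\delta P\le\min_r\mathcal F(r)\le\inf_{\bar W}\mathcal L_n(\bar W)+\delta P.\tag{24}$$

*Step 2: tightness.* Suppose also that $\|E_n\|\le n^{1/4}$. Taking $\bar W=W_0$ gives
$$\tfrac12\|X_n-E_n\|^2+\Omega_n(\hat W)\le\tfrac32\|E_n\|^2+2\tilde\lambda'\log n+C.$$
Since $\Omega_n\ge0$, we have $\|X_n\|=O(n^{1/4})$. For large $n$, the $H^*$ largest singular values of $\hat W$ are therefore bounded away from zero. The lower bound of Lemma 3 then yields
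$$\|X_n\|^2+\big|\min_r\mathcal F(r)-2\tilde\lambda'\log n\big|\le C(1+\|E_n\|^2).$$

*Step 3: the limit.* By Skorokhod's representation, we may assume that $(Q,E_n)\to(I,E)$ almost surely.

Consider any sequence $X'_n\to X$ and the matrices $W_0+n^{-1/2}X'_n$. Their $H^*$ largest singular values tend to $\sigma^*$. The projections onto the corresponding left and right singular subspaces differ from the coordinate projections by $O(n^{-1/2})$. Multiplying on both sides by the complementary projections shows that $\sqrt n$ times the sum of the remaining components tends to $0\oplus X_{22}$.

If these matrices have rank at most $H$, it follows that $\mathrm{rank}X_{22}\le H'$, and Lemma 3 gives
$$\mathcal L_n(W_0+n^{-1/2}X'_n)-2\tilde\lambda'\log n\to\|X-E\|^2+\Psi(\sigma^*,X_{22}).$$
Conversely, every $X$ with $\mathrm{rank}X_{22}\le H'$ is such a limit. It suffices to add $n^{-1/2}X_{21}(\mathrm{diag}(\sigma^*)+n^{-1/2}X_{11})^{-1}X_{12}$ to its lower right block, which makes the Schur complement equal to $n^{-1/2}X_{22}$.

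By Eq.(24), every limit point of the bounded sequence $X_n$ minimizes the limiting function. The minimizer is almost surely unique, as shown after Eq.(18). Therefore, jointly with $(Q,E_n)\to(I,E)$,
$$X_n\to\begin{pmatrix}E_{11}&E_{12}\\E_{21}&\mathcal S(\Gamma)\end{pmatrix},\qquad \min_r\mathcal F(r)-2\tilde\lambda'\log n\to\mathcal V(\Gamma).\tag{25}$$

*Step 4: the singular value form.* The perturbation argument of Step 3, applied to $Z$, gives
$$\sqrt n\Big(\sum_{h\le H^*}\gamma_hu_hv_h^t-W_0\Big)\to E-(0\oplus\Gamma).$$
The minimizers $\hat\xi$ are bounded. Take any subsequence along which they and the remaining singular vectors converge. The limiting vectors give a singular value decomposition of $0\oplus\Gamma$. By continuity, the limit of $\hat\xi$ minimizes Eq.(14) for the singular values of $\Gamma$. Hence
$$\sum_h\hat\xi_hu_{H^*+h}v_{H^*+h}^t\to0\oplus\mathcal S(\Gamma).$$
Comparison with Eq.(25) proves Eq.(15). (Q.E.D.)

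## D Proofs of Theorems 2 and 3

### D.1 Proof of Theorem 2

If $H'=0$, the claim follows from Theorem 1 and $S_p(g)=g+O(g^{-1})$. Assume $H'>0$.

For a unit $v$, let $A(v)$ be the total value of the partial paths of least exponent from level $0$ to $v$. Define $B(v)$ in the same way from $v$ to level $D$, with empty paths having value one. Both least exponents are zero for a necessary unit. For a redundant unit at level $k$, they are $\tau_k$ and $1-\tau_k$. Thus, for a redundant $v$,
$$A(v)=\sum_{e:u\to v}A(u)w_e\quad(k>0),\qquad B(v)=\sum_{e:v\to u}w_eB(u)\quad(k<D),$$
and the paths of exponent one through $v$ have total value $A(v)B(v)$.

Fix a chain $h>H^*$, and write $\zeta^2=\prod_km_{kh}$. Define numbers in $[0,1)$ by
$$\rho_k=\frac{m_{kh}A(k-1,h)}{A(k,h)}\quad(k<k^*),\qquad \rho_k=\frac{m_{kh}B(k,h)}{B(k-1,h)}\quad(k>k^*),$$
and put $z=A(k^*-1,h)\,m_{k^*h}\,B(k^*,h)$. The products telescope, so $z\prod_{k\ne k^*}\rho_k=\zeta^2$.

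For $k<k^*$, we can change $\rho_k$ to any $\rho'\in[0,1)$ by the following *exchange*. Multiply the $d_{k-1}$ variance edges entering $(k,h)$ by $(1-\rho')/(1-\rho_k)$, and reset $m_{kh}$ so that $A(k,h)$ is unchanged. Its effects are as follows.

- It preserves $z$, the other $\rho$'s, and the total value of all the paths of exponent one, including the chains.
- It preserves the linear term of Eq.(12). If $k\in\mathcal K$, the altered edges have positive exponents and do not appear there. Otherwise $k=1$ by the hypothesis, and they appear through their sum $A(1,h)$.
- It changes the logarithmic term by $-d_{k-1}\{\log(1-\rho')-\log(1-\rho_k)\}$.

For $k>k^*$, the same exchange on the edges leaving $(k-1,h)$ preserves $B(k-1,h)$ and has the same effects, with $d_k$ in place of $d_{k-1}$. The widths appearing in these exchanges form exactly the list $p$.

Finally, varying $m_{k^*h}$ changes $z$ freely and preserves $\rho$. This edge has no linear term, and the paths of exponent one through it contribute $z$.

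Let $w^\circ$ be obtained by bringing $z$ and all the $\rho_k$ to zero. The operations are reversible, so $w\mapsto(w^\circ,z,\rho)$ is a bijection onto all triples in which $w^\circ$ vanishes on the $h$-th chain. The chain itself, of value $\zeta^2$, is excluded from Eq.(12). Hence
$$\Phi_\infty(w)=\Phi_\infty(w^\circ)+j_p(z,\rho).$$
Taking infima, one chain after another, gives the formula for $\Psi$.

The limiting singular values have no atom at $\theta_p$. Eq.(16) thus follows from Theorem 1 and Lemma 1, using $S_p(g)=g+O(g^{-1})$ for the first $H^*$ components. In case 1, choose for $k^*$ the layer adjacent to the smaller of the input and output. In cases 2 and 3, choose $k^*=2$. (Q.E.D.)

### D.2 Proof of Theorem 3

Write $j$ and $\omega$ for $j_{(M,N)}$ and $\omega_{(M,N)}$. Fix $n$, an index $h\le H$, and all the singular values except $\sigma_h=\xi/\sqrt n$. Denote $\Omega_n$, as a function of $\xi$, by $\Omega(\xi)$. We claim that
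$$\Omega(\xi)-\omega(\xi)\ \text{ is nondecreasing.}\tag{26}$$

Let $0\le\xi'<\xi$, and let $w$ attain $\Omega(\xi)$. Let $A$ be the sum of the values entering $(1,h)$, and $B$ the sum of those leaving $(D-1,h)$. Put
$$\rho=\Big(\frac{m_{1h}}A,\frac{m_{Dh}}B\Big),\qquad z=nAB\prod_{k=2}^{D-1}m_{kh},$$
so that $z\rho_1\rho_2=\xi^2$.

Exchanges in the first and last layers change $\rho$ freely. They preserve $A$, $B$, the sum over all paths, and the linear term of Eq.(9). Since $D\ge3$, lowering $m_{2h}$ lowers $z$ to any $\bar z\in[0,z]$ without changing $\rho$. This lowers $n$ times the sum over all paths by at least $z-\bar z$, and does not increase the linear term. Therefore
$$\Omega(\xi')\le\Omega(\xi)+j(\bar z,\bar\rho)-j(z,\rho)\qquad\text{whenever }\bar z\le z,\ \ \bar z\bar\rho_1\bar\rho_2=\xi'^2.\tag{27}$$

Let $(z',\rho')$ attain $\omega(\xi')$. If $z'\le z$, use it in Eq.(27). Since $j(z,\rho)\ge\omega(\xi)$, we get $\Omega(\xi')-\omega(\xi')\le\Omega(\xi)-\omega(\xi)$.

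If $z'>z$, then $\xi'>0$ and $\rho'_1\rho'_2<\xi'^2/z<\rho_1\rho_2$. Choose $s\in(0,1)$ so that the numbers $\bar\rho_i=\rho_i^s(\rho_i')^{1-s}$ have product $\xi'^2/z$. The numbers $\tilde\rho_i=\rho_i^{1-s}(\rho_i')^{s}$ then have product $\xi^2/z'$. The convexity of $u\mapsto-\log(1-e^u)$ gives
$$j(z,\bar\rho)+j(z',\tilde\rho)\le j(z,\rho)+j(z',\rho').$$
Use $(z,\bar\rho)$ in Eq.(27), together with $j(z',\tilde\rho)\ge\omega(\xi)$. We obtain the same inequality as before, which proves Eq.(26). By Lemma 3, $\Psi(\sigma,\xi)-\omega(\xi_h)$ is also nondecreasing in $\xi_h$.

Now let $\hat\xi$ minimize Eq.(14). If $\hat\xi_h>S_{(M,N)}(g_h)$, replacing it by $S_{(M,N)}(g_h)$ would strictly lower the objective, by Lemma 1. This proves the upper bound in Eq.(17).

Comparison with $\xi_h=0$ gives $2g_h\hat\xi_h\ge\hat\xi_h^2+\omega(\hat\xi_h)$. At a point $(z,\rho)$ attaining $\omega(\hat\xi_h)$, the right-hand side is at least
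$$z+M\rho_1+N\rho_2\ge3(MN\hat\xi_h^2)^{1/3}.$$
This proves the lower bound when $\hat\xi_h>0$.

If $Q=I$, Eq.(24) shows that $\hat W$ exactly minimizes $n\|\bar W-Z\|^2+\Omega_n(\bar W)$. By the equality case of von Neumann's trace inequality, $\hat W$ and $Z$ have a simultaneous ordered singular value decomposition. The same two comparisons then apply, using Eq.(26). (Q.E.D.)

## E Proof of Lemma 4

Put $\eta=1/30$. Let $\mathcal E_n$ be the event that
$$\delta\le\tfrac12,\quad \|E_n\|\le n^\eta,\quad \max_i\|x_i\|\le n^\eta,\quad \max_i\|\varepsilon_i\|\le\log n,\quad \Big\|\frac1n\sum_ix_ix_i^t\otimes(I-\varepsilon_i\varepsilon_i^t)\Big\|\le n^{-1/4}.$$
By the moment assumption, its complement has probability $O(n^{-k})$ for every $k$.

Write $\Delta=W-W^*$ and $\alpha=\varepsilon^t\Delta x-\|\Delta x\|^2/2$, so that $\tilde p/q=\langle e^\alpha\rangle_{\hat r}$. The bound $\alpha\le\|\varepsilon\|^2/2$ and Jensen's inequality give
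$$|\log(\tilde p/q)|\le\tfrac12\|\varepsilon\|^2+\langle\|\Delta x\|^2\rangle_{\hat r}.\tag{28}$$

**Outside $\mathcal E_n$.** We have $0\le\mathcal F(\hat r)\le\mathcal F(\phi)\le C(n\,\mathrm{tr}Q+\chi^2)$, and
$$\langle\|W\|^2\rangle_{\hat r}\le\prod_k\langle\|W_k\|^2\rangle_{\hat r}\le C\big(1+\mathrm{KL}(\hat r\|\phi)\big)^D.$$
With Eq.(28), this shows that $F_n$, $nG_n$, and $nT_n$ have second moments bounded by a power of $n$. By the Cauchy-Schwarz inequality, their parts outside $\mathcal E_n$ tend to zero in mean.

**On $\mathcal E_n$.** Steps 1 and 2 of Appendix C give $\langle\|\Delta\|^2\rangle_{\hat r}\le Cn^{2\eta-1}$. A polynomial $Y$ of degree at most $D$ in normal variables satisfies
$$\Pr\big(|Y|>s\langle Y^2\rangle^{1/2}\big)\le\exp(-cs^{2/D})\qquad(s\ge2),$$
where $c>0$ depends only on $D$ [Janson, 1997, Theorem 6.7]. Hence $\|\Delta\|\le n^{2\eta-1/2}$ outside a set of $\hat r$-probability at most $C\exp(-c'n^{2\eta/D})$, for some $c'>0$.

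Consider the region $\|x\|\le n^\eta$, $\|\varepsilon\|\le\log n$. There $e^\alpha\le\exp((\log n)^2/2)$, so the exceptional set contributes less than any power of $n^{-1}$ to $\langle e^\alpha\rangle$. The tail bound gives the same for $\langle\alpha\rangle$ and $\langle\alpha^2\rangle$. Off that set, $|\alpha|\le n^{4\eta-1/2}$ for large $n$. Thus
$$\log\langle e^\alpha\rangle=\langle\alpha\rangle+\tfrac12\mathrm{Var}(\alpha)+O(n^{12\eta-3/2}).$$
With $\hat\Delta=\hat W-W^*$ and $\Sigma=\mathrm{Cov}_{\hat r}(\mathrm{vec}\,W)$, we obtain, uniformly in the region,
$$\log\frac q{\tilde p}=-\varepsilon^t\hat\Delta x+\frac12\|\hat\Delta x\|^2+\frac12\mathrm{tr}\Big[\Sigma\,\big(xx^t\otimes(I-\varepsilon\varepsilon^t)\big)\Big]+o(n^{-1}).$$

Average this over a new sample. The first and third terms have mean zero, and the complement of the region is negligible by Eq.(28) and the moment assumption. This gives the formula for $G_n$.

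Next, average it over the training samples. The third term contributes $O(n^{-5/4})$, because $\mathrm{tr}\,\Sigma\le2P/n$. Completing the square in the first two terms gives the formula for $T_n$.

All the remainders are uniform on $\mathcal E_n$. By Step 2 of Appendix C, the three sequences of the lemma are bounded there in absolute value by $C(1+\chi^2)$. Given the inputs, $\chi^2$ is a chi-square variable with at most $MN$ degrees of freedom. Uniform integrability follows. (Q.E.D.)

## References

[Aoyagi, 2024] M. Aoyagi. Consideration on the Learning Efficiency of Multiple-Layered Neural Networks with Linear Units. *Neural Networks*, 172, 2024.

[Aoyagi and Watanabe, 2005] M. Aoyagi and S. Watanabe. Stochastic Complexities of Reduced Rank Regression in Bayesian Estimation. *Neural Networks*, 18(7):924–933, 2005.

[Attias, 1999] H. Attias. Inferring Parameters and Structure of Latent Variable Models by Variational Bayes. In *Proc. of UAI*, 1999.

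[Bhatia, 2007] R. Bhatia. *Positive Definite Matrices*. Princeton University Press, 2007.

[Coker *et al.*, 2022] B. Coker, W. P. Bruinsma, D. R. Burt, W. Pan, and F. Doshi-Velez. Wide Mean-Field Bayesian Neural Networks Ignore the Data. In *Proc. of AISTATS*, 2022.

[Davidson and Szarek, 2001] K. R. Davidson and S. J. Szarek. Local Operator Theory, Random Matrices and Banach Spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, pages 317–366, 2001.

[Duffin *et al.*, 1967] R. J. Duffin, E. L. Peterson, and C. Zener. *Geometric Programming*. Wiley, 1967.

[Farquhar *et al.*, 2020] S. Farquhar, L. Smith, and Y. Gal. Liberty or Depth: Deep Bayesian Neural Nets Do Not Need Complex Weight Posterior Approximations. arXiv:2002.03704, 2020.

[Fukumizu, 1999] K. Fukumizu. Generalization Error of Linear Neural Networks in Unidentifiable Cases. In *Proc. of ALT*, pages 51–62, 1999.

[Hinton and van Camp, 1993] G. E. Hinton and D. van Camp. Keeping Neural Networks Simple by Minimizing the Description Length of the Weights. In *Proc. of COLT*, pages 5–13, 1993.

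[Janson, 1997] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[Lehalleur and Rimányi, 2024] S. Pepin Lehalleur and R. Rimányi. Geometry of the Fibers of the Multiplication Map of Deep Linear Neural Networks. arXiv:2411.19920, 2024.

[Nakajima and Sugiyama, 2011] S. Nakajima and M. Sugiyama. Theoretical Analysis of Bayesian Matrix Factorization. *Journal of Machine Learning Research*, 12:2583–2648, 2011.

[Nakajima and Watanabe, 2007] S. Nakajima and S. Watanabe. Variational Bayes Solution of Linear Neural Networks and its Generalization Performance. *Neural Computation*, 19(4):1112–1153, 2007.

[Nakajima *et al.*, 2013] S. Nakajima, M. Sugiyama, S. D. Babacan, and R. Tomioka. Global Analytic Solution of Fully-observed Variational Bayesian Matrix Factorization. *Journal of Machine Learning Research*, 14:1–37, 2013.

[Nakajima *et al.*, 2015] S. Nakajima, R. Tomioka, M. Sugiyama, and S. D. Babacan. Condition for Perfect Dimensionality Recovery by Variational Bayesian PCA. *Journal of Machine Learning Research*, 16:3757–3811, 2015.

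[Soloveychik and Wiesel, 2013] I. Soloveychik and A. Wiesel. Group Symmetry and non-Gaussian Covariance Estimation. arXiv:1306.4103, 2013.

[Watanabe, 2001] S. Watanabe. Algebraic Analysis for Nonidentifiable Learning Machines. *Neural Computation*, 13(4):899–933, 2001.

[Watanabe and Amari, 2003] S. Watanabe and S. Amari. Learning Coefficients of Layered Models When the True Distribution Mismatches the Singularities. *Neural Computation*, 15:1013–1033, 2003.

[Wiesel, 2012] A. Wiesel. Geodesic Convexity and Covariance Estimation. *IEEE Trans. on Signal Processing*, 60(12):6182–6189, 2012.

[Zhang and Randrianarisoa, 2026] I. Zhang and T. Randrianarisoa. The Impact of Likelihood Tempering on the Limiting Predictive Moments of Variational Bayesian Linear Neural Networks. arXiv:2610.09132, 2026.

[Ziyin *et al.*, 2022] L. Ziyin, B. Li, and X. Meng. Exact Solutions of a Deep Linear Network. arXiv:2202.04777, 2022.
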